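# A Short Proof That Network Coding Attains the Minimum Multicast Energy-per-Bit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Chou, and Kung showed that, under a layered model of a wireless network with noiseless unit-rate broadcast links, the minimum energy-per-bit of one multicast session is the value of a linear program and is attained by network coding in the limit of long blocks. Their proof rests on the network coding theorem of Ahlswede *et al.* We give a short proof that does not assume this theorem. Every link broadcasts at regular instants, each time sending a linear combination that is new to every set of nodes for which the transmitter has something new. Undoing the broadcasts in reverse order and watching a single dimension shows that every destination can decode. Cycles, broadcast links, and real-valued rates need no separate treatment. The only result quoted is the classical max-flow min-cut theorem, which serves only to rewrite the constraints of the program. The same argument covers mobile networks that pass through finitely many configurations known in advance.**

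***Index Terms*—Energy efficiency, linear programming, mobility, multicast, network coding, wireless ad hoc networks.**

## I. INTRODUCTION

This paper concerns the least energy per bit with which a source $s$ can deliver a common message to a set $T$ of destinations in a wireless ad hoc network. Under a layered model, Wu, Chou, and Kung [1, Theorem 1] identified this quantity with the value of a linear program of polynomial size. Lun *et al.* [2] studied a similar formulation independently.

The difficult part of the theorem is to turn a solution of the program into a code. In [1], this is delegated to Ahlswede *et al.* [3], who analyze random codes on acyclic graphs and then handle cycles by unrolling the graph in time. Linear codes suffice [4], and the standard short proofs use determinants of transfer matrices [5], [7] or greedy coding along edge-disjoint paths [6]. To apply these proofs here, one must make the capacities integral, find a system of paths for each destination, and deal with cycles by unrolling or by delay variables. One must also check that no coding is needed at the artificial vertices that represent broadcasts.

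Several works treat broadcast links directly. Lun *et al.* [8] use path decompositions and queueing theory. Haeupler, Kim, and Médard [9] reduce to the acyclic theorem, as do Cai and Yeung [10] in a recent study of acyclic wireless networks. Haeupler [11] follows one test vector at a time through a random flooding process, and concludes with a tail estimate and a union bound over all vectors.

Closest to our work is that of Zhang and Mandayam [12], who track the joint rank of every set of nodes under random coding. They observe that a packet sent from a node $u$ into a set $W$ is likely to raise the rank of $W$, unless $W$ and $W\cup\{u\}$ have the same rank. They then pass to a fluid approximation and recover the min-cut rate by solving a system of differential inclusions, one for each set.

We start from the same observation, make it exact by a greedy choice of the packets, and *read it backward in time*. When a broadcast into $W$ is undone, either the rank of $W$ drops, or the transmitter can be added to $W$ at no cost in rank. The second event can happen only a bounded number of times. Hence nearly every broadcast into $W$ accounts for one dimension held by the destination.

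A small example shows the mechanism. On the line $s\to a\to t$, suppose that $s$ sends $x_1$, $a$ forwards it, $a$ repeats it, $s$ sends $x_2$, and $a$ forwards it. Start at the end with $W=\{t\}$, whose rank is 2. Undoing the last broadcast lowers the rank to 1. The fourth broadcast does not reach $W$. Undoing the repetition lowers nothing, so $a$ joins $W$. The second broadcast is now internal to $W$, and undoing the first lowers the rank to 0. The set $W$ has moved past the link that had nothing new to send.

This backward count is the contribution of the paper. It proves achievability (Lemma 3) without paths, determinants, an unrolled graph, probability estimates, or a fluid limit. The other ingredients are known. Choosing a vector outside finitely many subspaces goes back to [4], and is used in [6] and [13]. The fact that nested cuts can change only a few times is used for unrolled graphs in [3]. A different linear-algebraic argument that works upstream from the destination, for unicast in acyclic graphs, appears in [14]. Lemmas 1 and 2 are standard, and are proved for completeness.

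## II. REALIZABLE GRAPHS

We recall the model of [1]. Let $V_0$ be a set of $n$ nodes, with $s\in V_0$ and $\emptyset\ne T\subseteq V_0\setminus\{s\}$.

### A. Elementary Graphs

A *physical state* specifies which nodes transmit and at what powers. In a state, a transmitter $u$ supports one unit-rate *link* $u\to Y$, where $Y$ is a nonempty set of other nodes whose signal-to-interference-and-noise ratio reaches a fixed threshold. The *elementary graph* of the state represents each link by a separate virtual vertex $u'$ and unit-capacity edges $uu'$ and $u'v$, $v\in Y$. Its power is the sum of the transmit powers. Let $\mathcal B_0$ be the set of all elementary graphs.

Time sharing among finitely many states, with nonnegative shares of sum at most one, gives a *realizable graph* $G$. The *rate* of a link in $G$, which is the capacity of each of its edges, is the share of its state. The power $P(G)$ is therefore the sum, over the links, of rate times transmit power. The realizable graphs form the set $\mathcal G(\mathcal B_0)$.

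The *pertinent* elementary graphs $\mathcal B=\{G_1,\dots,G_m\}$ have a single transmitter each. In $G_k$, node $u_k$ transmits at power $p_k=p(G_k)$ to the set $Y_k$ of all nodes that it reaches. We call this *link $k$*. Under discrete power control with $Q$ levels, all levels are included, so $m\le Qn$. Under continuous power control, we include for each ordered pair of nodes the least power at which the first reaches the second, if it can, so $m\le n(n-1)$. In both cases the following holds.

> **(D)** If some state supports $u\to Y$ with transmit power $p$, then there is a $k$ with $u_k=u$, $Y_k\supseteq Y$, and $p_k\le p$.

Indeed, silencing the other transmitters loses no receiver. Under continuous control, the power can then be lowered until the weakest member of $Y$ is just reached.

Let $(V,E)$ be the union of $G_1,\dots,G_m$, and let $\boldsymbol c_k$ be the capacity vector of $G_k$, extended by zeros to $E$.

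### B. Codes and Energy-per-Bit

A *code of duration $D$* on a graph with capacities $\boldsymbol c$ is a fixed finite sequence of transmissions over its edges. Each transmitted symbol is a function of what its sender has received earlier, and also of the message if the sender is $s$. Virtual vertices only forward. The symbols on an edge $e$ may take at most $2^{Dc(e)}$ joint values, and every destination must recover the message. A code for $b$ message bits has rate $b/D$.

The *multicast capacity* $C(G)$ is the supremum of these rates. The *minimum energy-per-bit* is

$$\mathcal E^*=\inf\left\{\frac{P(G)}{C(G)}\;:\;G\in\mathcal G(\mathcal B_0),\ C(G)>0\right\}.\tag{1}$$

## III. MINIMUM-ENERGY MULTICAST

A *cut* is a set $W\subseteq V_0$ that contains a destination but not $s$. A link, or a broadcast on it, *enters* $W$ if its transmitter is outside $W$ and at least one of its receivers is inside. For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_m)\ge0$, write

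$$\lambda(W)=\sum_{k:\ \text{link }k\text{ enters }W}\lambda_k .$$

### A. Flows and Cuts

An $s$–$t$ *flow* is a nonnegative vector on $E$ that is conserved at every vertex other than $s$ and $t$. Its *value* is the net outflow at $s$. Let $\mathcal A(1)$ be the set of vectors $\boldsymbol c$ such that, for each $t\in T$, some $s$–$t$ flow $\boldsymbol f_t\le\boldsymbol c$ has value 1. For us, this system of linear constraints is the definition of $\mathcal A(1)$, and no coding interpretation is assumed.

The max-flow min-cut theorem [15] states that the largest value of an $s$–$t$ flow $\boldsymbol f\le\boldsymbol c$ is the least total capacity of the edges entering a vertex set that contains $t$ but not $s$.

*Lemma 1 (Cut Form of the Constraints):* For $\boldsymbol\lambda\ge0$, we have $\sum_k\lambda_k\boldsymbol c_k\in\mathcal A(1)$ if and only if

$$\lambda(W)\ge1\quad\text{for every cut }W.\tag{2}$$

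*Proof:* Let $U\subseteq V$ contain $t\in T$ but not $s$, and put $W=U\cap V_0$. A link that enters $W$ has an edge that enters $U$, so the capacity entering $U$ is at least $\lambda(W)$. For a given $W$, equality holds when $U$ consists of $W$ and the virtual vertices of the links having a receiver in $W$. Now apply the max-flow min-cut theorem to each $t$. ∎

### B. The Converse

*Lemma 2 (Cut Bound):* For every $G\in\mathcal G(\mathcal B_0)$, there is a $\boldsymbol\lambda\ge0$ such that $\sum_k\lambda_kp_k\le P(G)$ and $\lambda(W)\ge C(G)$ for every cut $W$.

*Proof:* Fix a code on $G$ and a cut $W$. Suppose that two messages produce the same symbols on the edges $uu'$ of the links entering $W$. By induction along the sequence of transmissions, they produce the same observations at all nodes of $W$. One of these nodes is a destination, so the messages are equal. Counting messages shows that $C(G)$ is at most the total rate of the links entering $W$.

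Replace each link of $G$ by a pertinent link given by (D), keeping its rate, and let $\lambda_k$ be the total rate placed on link $k$. The power does not increase, and a link that entered $W$ still does. ∎

### C. The Code

*Lemma 3 (Achievability):* Let $\boldsymbol\lambda\ge0$ satisfy (2), let $K$ be a positive integer, and put $\tau=K+m(n-1)$. Over the field $\mathbb F$ with $2^n$ elements, some linear code delivers $K$ symbols from $s$ to every destination, while broadcasting at most $\lambda_k\tau$ symbols on each link $k$.

*Proof:*

1) *Schedule.* Each link $k$ with $\lambda_k>0$ broadcasts one symbol at every multiple of $1/\lambda_k$ in $(0,\tau)$. These instants only fix the order of the broadcasts, and ties are broken arbitrarily. Link $k$ broadcasts at most $\lambda_k\tau$ times in all, and at least $\lambda_k\ell-1$ times in any open subinterval of length $\ell$. By (2),

$$\text{in such a subinterval, at least }\ell-m\text{ broadcasts enter any given cut.}\tag{3}$$

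2) *Encoding.* The message is $\boldsymbol x\in\mathbb F^K$, and each broadcast has the form $\boldsymbol g\cdot\boldsymbol x$. At any stage, let $S_v$ be the span of the vectors $\boldsymbol g$ received so far by node $v$, except that $S_s=\mathbb F^K$ throughout. Put $S_W=\sum_{v\in W}S_v$. When it is the turn of node $u$ to broadcast, choose $\boldsymbol g\in S_u$ such that

$$\boldsymbol g\notin S_W\quad\text{for every }W\subseteq V_0\text{ with }S_u\not\subseteq S_W.\tag{4}$$

Such sets $W$ omit $u$, so there are at most $2^{n-1}$ of them. Each excludes a proper subspace of $S_u$, and hence at most a fraction $2^{-n}$ of its vectors. Thus $\boldsymbol g$ exists. Node $u$ can compute $\boldsymbol g\cdot\boldsymbol x$ because $\boldsymbol g\in S_u$. The choices do not depend on $\boldsymbol x$, so they are fixed in advance as part of the code.

3) *Decoding.* Fix $t\in T$. It suffices to show that $\dim S_t\ge K$ at the end. Starting from the end with $W=\{t\}$, undo the broadcasts one at a time, and watch $d=\dim S_W$. Whenever undoing a broadcast that enters $W$ fails to lower $d$, add its transmitter $u$ to $W$. In that event $\boldsymbol g$ already lay in $S_W$ when it was chosen, so $S_u\subseteq S_W$ by (4), and adding $u$ leaves $d$ unchanged. Thus $d$ starts at the final value of $\dim S_t$ and never increases.

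If $s$ is ever added, then $d=K$ at that point, and we are done. Otherwise $W$ remains a cut and grows at most $n-2$ times. The instants at which it grows divide $(0,\tau)$ into at most $n-1$ open intervals. Within each of them, $W$ is constant and every broadcast entering $W$ lowers $d$. By (3), $d$ falls by at least $\tau-m(n-1)=K$ in total, so it started at $K$ or more. ∎

### D. Minimum-Energy Multicast With Network Coding

*Theorem 1 (Minimum-Energy Multicast [1]):* In the static model of Section II, with discrete or continuous power control, suppose that every destination can be reached from $s$ along links. Then

$$\begin{aligned}\mathcal E^*=\min\quad&\sum_k\lambda_k\,p(G_k)\\ \text{subject to}\quad&\boldsymbol c=\sum_k\lambda_k\boldsymbol c_k\in\mathcal A(1),\qquad\lambda_k\ge0\quad\forall k.\end{aligned}\tag{5}$$

If $(\boldsymbol\lambda^*,\boldsymbol c^*)$ is any optimal solution and $\Lambda=\sum_k\lambda_k^*$, then $G^*=(V,E,\boldsymbol c^*/\Lambda)$ is realizable, $C(G^*)=1/\Lambda$, and $P(G^*)/C(G^*)=\mathcal E^*$.

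*Remark:* If some destination cannot be reached, then (5) is infeasible, and Lemma 2 shows that every realizable graph has capacity zero. Both sides of (5) are then infinite.

*Proof:* The linear program is feasible and bounded below, so it has an optimal solution. Let $\mu$ be its value. If $G\in\mathcal G(\mathcal B_0)$ has $C(G)>0$, take $\boldsymbol\lambda$ from Lemma 2. By Lemma 1, $\boldsymbol\lambda/C(G)$ is feasible, and therefore

$$P(G)/C(G)\ge\mu.\tag{6}$$

Next, $\boldsymbol\lambda^*$ satisfies (2) by Lemma 1, and in particular $\Lambda>0$. The time shares $\lambda_k^*/\Lambda$ realize $G^*$ with $P(G^*)=\mu/\Lambda$. The code of Lemma 3 delivers $nK$ bits and puts at most $n\lambda_k^*\tau$ bits on link $k$, with the virtual vertices only forwarding. It is thus a code of duration $n\Lambda\tau$ on $G^*$, and its rate $K/(\Lambda\tau)$ tends to $1/\Lambda$ as $K\to\infty$. Hence $C(G^*)\ge1/\Lambda$, while (6) gives $C(G^*)\le1/\Lambda$. So $G^*$ attains equality in (6), and $\mathcal E^*=\mu$. ∎

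*Remark (Finite Messages):* Taking $K=\lceil b/n\rceil$ shows that $b$ bits can be delivered without error using energy at most $n\tau\mathcal E^*\le(b+mn^2)\,\mathcal E^*$. The excess over $b\,\mathcal E^*$ is bounded independently of $b$.

*Remark (Finding the Code):* Checking (4) directly takes time exponential in $n$, and our symbols are longer than those of [6]. The check can be avoided. If there are $N$ broadcasts, use symbols of $n+\lceil\log_2(N/\delta)\rceil$ bits and draw each $\boldsymbol g$ uniformly from $S_u$, as in random network coding [7], [8]. By the count following (4), all $N$ choices satisfy (4) with probability at least $1-\delta$.

## IV. MINIMUM-ENERGY MULTICAST WITH MOBILITY

In the mobile model of [1], the nodes pass through $L$ configurations that are known in advance. Configuration $l$ occupies a fraction $\theta_l>0$ of the session. A *time-lined graph* has one layer for each configuration, with edges $v^l\to v^{l+1}$ of infinite capacity representing storage. It is realizable if each layer $l$ is obtained by time sharing among the states of configuration $l$, with total share at most $\theta_l$. Its power is the sum of the powers of its layers.

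The source is $s^1$ and the destinations are $t^L$, $t\in T$. Capacity and energy-per-bit are defined as in Section II-B, so the session may be arbitrarily long. Let configuration $l$ have at most $m$ pertinent links, with powers $p_k^l$.

*Theorem 2 (Mobile Networks):* In this model, the minimum energy-per-bit is the minimum of $\sum_{l,k}\lambda_k^lp_k^l$ over nonnegative link rates $\lambda_k^l$ for which the time-lined graph carries an $s^1$–$t^L$ flow of value 1 for each $t\in T$, provided that such rates exist. It is attained by network coding on a realizable graph whose rates are proportional to any optimal solution.

*Proof:* A set of physical vertices with layers $W_1,\dots,W_L$ is entered by no storage edge exactly when $W_1\supseteq\dots\supseteq W_L$. With these chains in place of single cuts, the proof of Lemma 1 turns the flow constraints into

$$\sum_l\lambda^l(W_l)\ge1\quad\text{for all cuts }W_1\supseteq\dots\supseteq W_L.\tag{7}$$

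The proof of Lemma 2 applies to the same chains, with (D) used in each layer. Hence the value $\mu$ of the program is a lower bound on the energy-per-bit.

Given optimal rates, run the schedules for $\boldsymbol\lambda^1,\dots,\boldsymbol\lambda^L$ in successive phases, each of length $\tau=K+m(n+L-2)$. Encode by (4), and undo the broadcasts as in Lemma 3. If $s$ joins $W$, then $t$ can decode. Otherwise the phase boundaries and the enlargements of $W$ produce at most $n+L-2$ intervals. Among the values of $W$ on the intervals of phase $l$, let $W_l$ minimize $\lambda^l(W)$. These sets are nested, because $W$ only grows as we move backward. By (7), $d$ falls by at least

$$\tau\sum_l\lambda^l(W_l)-m(n+L-2)\ge K,$$

so again $t$ can decode.

Finally, choose $r>0$ with $r\sum_k\lambda_k^l\le\theta_l$ for every $l$. The graph with rates $r\lambda_k^l$ is realizable and has power $r\mu$. On it, our code has duration $n\tau/r$ and rate $rK/\tau$, which tends to $r$. This graph therefore attains the lower bound. ∎

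## V. CONCLUSION

Under the layered model, the minimum-energy multicast theorem follows from two counts across cuts. Counting messages shows that every scheme supplies a feasible point of the linear program. Counting dimensions backward in time shows that every feasible point supplies a code. The second count works directly with the broadcast links and their real-valued rates, and it replaces the appeal to the network coding theorem.
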